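\documentclass[preprint,5p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of Bearing-Driven Formation Tracking for Euler--Lagrange Systems on Localizable Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the formation tracking theorem of Cheng, Guay, Wang and Che for uncertain Euler--Lagrange followers and several moving leaders on a fixed undirected graph. The control law is theirs, with a misprinted sign corrected, and the gain condition is unchanged. We take the squared norm of the position error equation and obtain two nonnegative, nonincreasing functions whose difference is a positive definite form in the position error. Convergence follows without Barbalat's lemma, a spectral decomposition of the observer, or a stability lemma for perturbed linear systems. Besides the usual structure and regularity of the Euler--Lagrange model, the proof needs two of the five original assumptions: bearing localizability and detectability of the leader system. It also shows that solutions exist for all time, and it yields a condition on the initial state that excludes collisions.
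\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Bearing-based formation control steers a group of agents to a shape that is specified by the directions between neighbors. \citet{ZZa} determined when these directions fix the shape. \citet{ZZb} showed that, given the leaders, they fix the followers exactly when the follower block of the bearing Laplacian is nonsingular.

For Euler--Lagrange followers with unknown parameters, \citet{CGWC} combined a distributed observer with an adaptive law and proved that the formation tracks leaders whose common velocity is generated by a linear system. Subsequently, \citet{SLF} studied a different, bearing-only law, which gives local practical tracking when the leaders' velocity varies. The only proof of the theorem of \citet{CGWC} that we know is the original one. It uses two graph lemmas and a diagonalization to show that the observer error matrix is Hurwitz. It then bounds the closed-loop signals one after another, in order to apply Barbalat's lemma to the sliding variable. A lemma on linear systems with vanishing input ends the argument. The chain of bounds requires a bounded leader state, bounds on the Coriolis and regressor matrices, and a uniform lower bound on the inertia.

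Our argument builds on classical ideas. The energy function of the adaptive law is due to \citet{SL}. That square integrability of the sliding variable suffices for position tracking is the viewpoint of \citet{OS}, who use an input--output lemma for stable filters \citep{DV}. This is the closest antecedent of our proof; see \citet{Wang} for such arguments on networks. Riccati coupling gains were analyzed by \citet{Tuna} and \citet{ZLD}, and weighting an estimation error by the inverse Riccati solution is standard in Kalman filtering. Our final limit argument is an elementary deterministic counterpart of the lemma of \citet{RS}.

In this paper, we arrange these ideas so that no stability theorem has to be invoked. First, we read the gain condition directly as a dissipation inequality for the output error of the observer. This replaces the graph lemmas and the diagonalization. Second, we square the position error equation, which expresses the tracking error through a difference of two monotone functions. This replaces the chain of uniform bounds, Barbalat's lemma and the perturbation lemma. Finally, the same monotonicity gives global existence and a collision criterion. The outcome is Theorem~1 of \citet{CGWC}, read with the signs that its proof uses (Remark~\ref{rem:sign}), for the same model and gain condition, assuming only localizability and detectability.

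Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:ex} gives an example outside the original hypotheses.

\noindent{\em Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\mathbf{1}_k$ for the all-ones vector, and $\col(\cdot)$ for stacking. For symmetric matrices, $\lambda_{\min}$ is the least eigenvalue and $\leq$ is the semidefinite order. If vectors $x_i$ are attached to the agents, then $x_l$ and $x_f$ stack them over the leaders and the followers, and $x_{ij}=x_i-x_j$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Graph Theory and Formation}

The agents are the vertices of a fixed undirected graph $(\VV,\EE)$, where $\EE$ contains both orientations of each edge. The set $\VV=\{1,\dots,n\}$ consists of the leaders $\VV_l=\{1,\dots,n_l\}$ and the $n_f=n-n_l$ followers $\VV_f$. Agent $i$ has position $q_i\in\RR^d$ and neighbor set $\NN_i$. Each edge carries a constant unit vector $g_{ij}^*=-g_{ji}^*$, its desired bearing, and the orthogonal projection
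\[
\Proj_{ij}=\Proj_{ji}=I_d-g_{ij}^*(g_{ij}^*)^T .
\]

\begin{Definition}[Target Formation]
A trajectory $q^*(t)\in\RR^{nd}$ is a target formation if $q_{ij}^*(t)/\|q_{ij}^*(t)\|=g_{ij}^*$ for all $(i,j)\in\EE$ and $t\geq0$.
\end{Definition}

\begin{Definition}[Laplacian Matrices]\label{def:lap}
The Laplacian $\LL\in\RR^{n\times n}$ and the bearing Laplacian $\BB\in\RR^{nd\times nd}$ act by
\[
(\LL y)_i=\sum_{j\in\NN_i}y_{ij},\qquad
(\BB x)_i=\sum_{j\in\NN_i}\Proj_{ij}x_{ij}.
\]
Their blocks for the partition $\VV=\VV_l\cup\VV_f$ are written $\LL_{ff}$, $\BB_{fl}$, $\BB_{ff}$, and so on.
\end{Definition}

Both matrices are symmetric, and
\begin{equation}\label{eq:form}
x^T\BB x=\tfrac12\sum_{(i,j)\in\EE}\|\Proj_{ij}x_{ij}\|^2\geq0 .
\end{equation}

\subsection{Euler--Lagrange Systems}

Follower $i$ has the input $\tau_i\in\RR^d$ and obeys
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+D_i(q_i)\dot q_i=\tau_i .
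\end{equation}
As in \citet{CGWC}, the model has three structural properties.

\noindent\textit{Property 2.1:} $M_i(q_i)=M_i(q_i)^T>0$ at every $q_i\in\RR^d$.

\noindent\textit{Property 2.2:} There are a known regressor $Y_i$ and an unknown constant vector $\theta_i$ such that, for all $\zeta_i,\dot\zeta_i\in\RR^d$,
\begin{equation}\label{eq:reg}
M_i\dot\zeta_i+C_i\zeta_i+D_i\dot q_i=Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)\theta_i .
\end{equation}

\noindent\textit{Property 2.3:} $\dot M_i-2C_i$ is skew-symmetric.

We make explicit the regularity that is tacit in this model: $M_i$ is continuously differentiable, and $C_i$, $D_i$, $Y_i$ are continuous.

\subsection{Problem Formulation}

Every leader moves with the velocity $v_c$ given by
\begin{equation}\label{eq:leader}
\dot\eta=S\eta,\qquad v_c=F\eta,
\end{equation}
where $S\in\RR^{w\times w}$ and $F\in\RR^{d\times w}$.

\begin{Problem}\label{prob}
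Let $q^*$ be a target formation with $q_l^*(t)=q_l(t)$ for all $t\geq0$. Find a distributed control law under which $\tilde q_f=q_f-q_f^*$ tends to zero.
\end{Problem}

The first assumption is the localizability condition of \citet{ZZb}.

\begin{Assumption}\label{as:loc}
$\det\BB_{ff}\neq0$.
\end{Assumption}

By \eqref{eq:form}, this means that $b:=\lambda_{\min}(\BB_{ff})>0$. Since $\BB$ annihilates both $q^*$ and $\mathbf{1}_n\otimes v_c$, we have $q_f^*=-\BB_{ff}^{-1}\BB_{fl}q_l$ and $\mathbf{1}_{n_f}\otimes v_c=-\BB_{ff}^{-1}\BB_{fl}\dot q_l$. Therefore
\begin{equation}\label{eq:target}
(\BB q)_f=\BB_{ff}\tilde q_f,\qquad \dot q_f^*=\mathbf{1}_{n_f}\otimes v_c .
\end{equation}

\section{Main Results}\label{sec:main}

We first derive one inequality for the observer, then prove the tracking theorem, and lastly turn to collisions.

\subsection{Distributed Observer}

\begin{Assumption}\label{as:det}
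The leader system \eqref{eq:leader} is detectable.
\end{Assumption}

Under this assumption, the Riccati equation
\begin{equation}\label{eq:ric}
PS^T+SP-PF^TFP+I_w=0
\end{equation}
has a solution $P=P^T>0$ \citep{Kucera}. This fact is needed to define the observer of \citet{CGWC}, which is
\begin{equation}\label{eq:obs}
\dot{\hat\eta}_i=S\hat\eta_i-\gamma PF^T\sum_{j\in\NN_i}\hat v_{ij},\qquad i\in\VV_f .
\end{equation}
Here $\gamma>0$, $\hat v_i=F\hat\eta_i$ for followers, and $\hat v_i=v_c$ for leaders. The gain condition is
\begin{equation}\label{eq:gain}
\delta:=2\gamma\lambda_{\min}(\LL_{ff})-1>0 .
\end{equation}
Put $\tilde\eta_i=\hat\eta_i-\eta$ and $\tilde v_i=\hat v_i-v_c$. Thus $\tilde v_i=F\tilde\eta_i$ for followers, and $\tilde v_i=0$ for leaders.

\begin{Lemma}\label{lem:obs}
Under Assumption~\ref{as:det}, the function $V_\eta=\sum_{i\in\VV_f}\tilde\eta_i^TP^{-1}\tilde\eta_i$ satisfies $\dot V_\eta\leq-\delta\|\tilde v_f\|^2$.
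\end{Lemma}

\begin{proof}
Multiplying \eqref{eq:ric} by $P^{-1}$ on both sides gives
\[
S^TP^{-1}+P^{-1}S=F^TF-P^{-2}\leq F^TF .
\]
As $\dot{\tilde\eta}_i=S\tilde\eta_i-\gamma PF^T\sum_{j\in\NN_i}\tilde v_{ij}$ and $\tilde v_l=0$, it follows that
\[
\dot V_\eta\leq\|\tilde v_f\|^2-2\gamma\,\tilde v_f^T(\LL_{ff}\otimes I_d)\tilde v_f\leq-\delta\|\tilde v_f\|^2. \qedhere
\]
\end{proof}

\begin{Remark}\label{rem:gain}
Under Assumption~\ref{as:loc}, condition \eqref{eq:gain} can always be met. Deleting the projections in \eqref{eq:form} cannot decrease the sum, so $\BB\leq\LL\otimes I_d$. Hence $\lambda_{\min}(\LL_{ff})\geq b$, and every $\gamma>1/(2b)$ is admissible.
\end{Remark}

\subsection{Formation Tracking Control}

For $i\in\VV_f$, define the reference velocity and the sliding variable by
\begin{equation}\label{eq:zeta}
\zeta_i=\hat v_i-\sum_{j\in\NN_i}\Proj_{ij}q_{ij},\qquad s_i=\dot q_i-\zeta_i .
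\end{equation}
The control law consists of \eqref{eq:obs} and
\begin{equation}\label{eq:law}
\tau_i=Y_i\hat\theta_i-\Lambda_{s_i}s_i,\qquad
\dot{\hat\theta}_i=-\Lambda_{\theta_i}Y_i^Ts_i,
\end{equation}
where $Y_i=Y_i(q_i,\dot q_i,\zeta_i,\dot\zeta_i)$ and the gains $\Lambda_{s_i}$, $\Lambda_{\theta_i}$ are arbitrary symmetric positive definite matrices. Let $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\kappa=\min_{i\in\VV_f}\lambda_{\min}(\Lambda_{s_i})$.

\begin{Remark}\label{rem:sign}
In \citet{CGWC}, the two Laplacians and the sum in $\zeta_i$ are printed with the opposite signs. The proofs there treat $\LL_{ff}$ and $\BB_{ff}$ as positive definite, as in Definition~\ref{def:lap}. With that convention, their equation~(21) is exactly \eqref{eq:zeta}. So \eqref{eq:zeta}--\eqref{eq:law} is the law that they analyze. Section~\ref{sec:ex} shows that tracking can fail with the printed sign in $\zeta_i$.
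\end{Remark}

The closed loop is an ordinary differential equation in the variables $(q_i,\dot q_i,\hat\theta_i,\hat\eta_i)_{i\in\VV_f}$, with a right-hand side that is continuous in time and state. Hence every initial state has a solution on a maximal interval $[0,T)$, and such a solution is unbounded if $T<\infty$ \citep[Chapter~II]{Hartman}.

\begin{Theorem}\label{thm}
Let Assumptions~\ref{as:loc} and~\ref{as:det} hold, and let $2\gamma\lambda_{\min}(\LL_{ff})>1$. Then, from any initial state, every maximal solution of \eqref{eq:EL} under the control law \eqref{eq:obs}, \eqref{eq:zeta}, \eqref{eq:law} is defined on $[0,\infty)$ and satisfies
\[
\lim_{t\to\infty}\big(q(t)-q^*(t)\big)=0 .
\]
In particular, this law solves Problem~\ref{prob}.
\end{Theorem}

\begin{proof}
Subtracting \eqref{eq:reg} from \eqref{eq:EL} and inserting \eqref{eq:law} gives $M_i\dot s_i=-C_is_i+Y_i\tilde\theta_i-\Lambda_{s_i}s_i$. We differentiate the Slotine--Li function
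\[
V_s=\sum_{i\in\VV_f}\big(s_i^TM_is_i+\tilde\theta_i^T\Lambda_{\theta_i}^{-1}\tilde\theta_i\big).
\]
The terms $\pm2s_i^TY_i\tilde\theta_i$ cancel, and by Property~2.3,
\[
\dot V_s=\sum_{i\in\VV_f}s_i^T(\dot M_i-2C_i-2\Lambda_{s_i})s_i\leq-2\kappa\|s_f\|^2 .
\]
Now introduce the nonnegative functions
\begin{equation}\label{eq:UPhi}
U=\frac{V_s}{\kappa}+\frac{2V_\eta}{\delta},\qquad
\Phi=\tilde q_f^T\BB_{ff}\tilde q_f .
\end{equation}
By \eqref{eq:target} and \eqref{eq:zeta}, the position error obeys
\begin{equation}\label{eq:err}
\dot{\tilde q}_f+\BB_{ff}\tilde q_f=s_f+\tilde v_f .
\end{equation}
Lemma~\ref{lem:obs}, the bound on $\dot V_s$, and the squared norm of \eqref{eq:err} give
\begin{align}
-\dot U&\geq2\|s_f\|^2+2\|\tilde v_f\|^2\geq\|s_f+\tilde v_f\|^2\notag\\
&=\|\dot{\tilde q}_f\|^2+\dot\Phi+\|\BB_{ff}\tilde q_f\|^2\geq\dot\Phi+b\Phi. \label{eq:square}
\end{align}
Thus, on the maximal interval $[0,T)$,
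\begin{equation}\label{eq:key}
\dot U\leq0,\qquad \frac{d}{dt}(U+\Phi)\leq-b\Phi\leq0 .
\end{equation}

Suppose that $T<\infty$. By \eqref{eq:key}, the quantities $\tilde q_f$, $\tilde\theta_i$, $\tilde\eta_i$ and $s_i^TM_is_i$ are bounded. Since $q^*$ and $\eta$ are bounded on $[0,T]$, so are $q$, $\hat\theta_i$, $\hat\eta_i$ and $\zeta_i$ on $[0,T)$. By continuity, $M_i$ is uniformly positive definite on bounded sets, so $s_i$ and $\dot q_i=s_i+\zeta_i$ are bounded too. The solution is then bounded, a contradiction. Hence $T=\infty$.

By \eqref{eq:key}, the nonnegative functions $U$ and $U+\Phi$ are nonincreasing, so both converge. Their difference $\Phi$ therefore has a limit. If this limit were positive, \eqref{eq:key} would drive $U+\Phi$ to $-\infty$. So $\Phi\to0$, and
\[
\|q-q^*\|^2=\|\tilde q_f\|^2\leq\Phi/b\to0. \qedhere
\]
\end{proof}

\begin{Remark}
Theorem~1 of \citet{CGWC} asserts the same limit under three more assumptions. Their Assumption~2 excludes collisions. It plays no role in convergence, because the law involves only the desired bearings. Their Assumption~4 restricts the spectrum of $S$ and bounds $\eta$, and their Assumption~5 bounds $C_i$ and $Y_i$. These two, together with a uniform lower bound on $M_i$, serve to prove the intermediate statement $s_f\to0$. That statement is not part of their theorem, and we neither use nor claim it. For the velocities, \eqref{eq:square} gives $\int_0^\infty\|\dot{\tilde q}_f\|^2dt\leq U(0)+\Phi(0)$.
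\end{Remark}

\begin{Remark}
The method of \citet{OS} would also shorten the original proof. One would show that the observer error matrix is Hurwitz, as in \citet{Tuna}, deduce that $s_f+\tilde v_f$ is square integrable, and apply to \eqref{eq:err} the lemma that a stable, strictly proper linear system with square integrable input has vanishing output. That lemma is usually derived from a convolution estimate and a variant of Barbalat's lemma; see \citet{FW} for such variants. Here the symmetry of $\BB_{ff}$ makes the cross term in \eqref{eq:square} an exact derivative, and none of these steps is needed.
\end{Remark}

\subsection{Collision Avoidance}

Inequality \eqref{eq:key} also controls the transient.

\begin{Proposition}\label{prop}
Under the hypotheses of Theorem~\ref{thm}, let $U$ and $\Phi$ be given by \eqref{eq:UPhi}, and let $\rho>0$ satisfy
\[
\min_{i\neq j}\|q_{ij}^*(0)\|\geq\rho+\sqrt{2\big(U(0)+\Phi(0)\big)/b}.
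\]
Then $\|q_{ij}(t)\|\geq\rho$ for all $i\neq j$ and $t\geq0$.
\end{Proposition}

\begin{proof}
By \eqref{eq:key}, $b\|\tilde q_f(t)\|^2\leq U(0)+\Phi(0)$. By \eqref{eq:target}, each $q_{ij}^*$ is constant. Therefore
\begin{align*}
\|q_{ij}\|&\geq\|q_{ij}^*(0)\|-\|q_i-q_i^*\|-\|q_j-q_j^*\|\\
&\geq\|q_{ij}^*(0)\|-\sqrt2\,\|\tilde q_f\|\geq\rho. \qedhere
\end{align*}
\end{proof}

\begin{Remark}
The passage from an error bound to a distance bound follows Proposition~1 of \citet{CGWC}. The error bound itself is different and involves no lower bound on the inertia. We do not claim that either criterion implies the other.
\end{Remark}

\section{An Example}\label{sec:ex}

Take two leaders and one follower in the plane, with $q_1(0)=\col(-1,0)$, $q_2(0)=\col(0,-1)$ and $q_3^*(0)=0$. Join the follower to both leaders, so that $g_{31}^*=\col(1,0)$ and $g_{32}^*=\col(0,1)$. Then $\BB_{ff}=I_2$ and $\LL_{ff}=2$, and \eqref{eq:gain} reads $\gamma>1/4$. The leader system with
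\[
S=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
F=\frac{1}{\sqrt2}\begin{bmatrix}1&0\\1&0\end{bmatrix}
\]
is observable, so Assumptions~\ref{as:loc} and~\ref{as:det} hold.

First let $\eta(0)=\col(0,1)$, so that the leaders accelerate uniformly. Write $q_3=\col(x,y)$ and, for an unknown $\theta_3>0$, set
\[
M_3=\theta_3\diag(e^{2x},e^{-2y}),\quad C_3=\tfrac12\dot M_3,\quad D_3=0 .
\]
Properties~2.1--2.3 hold, with the regressor $Y_3=(M_3\dot\zeta_3+C_3\zeta_3)/\theta_3$, which does not depend on $\theta_3$. Here $\eta$ is unbounded, $C_3$ has no bound in terms of $\dot q_3$ alone, and $M_3$ has no uniform positive lower bound. The original theorem does not apply, while Theorem~\ref{thm} gives tracking from every initial state.

To see the role of the sign in \eqref{eq:zeta}, take instead $\eta(0)=0$, $M_3=\theta_3I_2$, $C_3=D_3=0$ and $Y_3=\dot\zeta_3$. A plus sign before the sum would give $\zeta_3=\hat v_3+q_3$. The closed loop would then have the solution $\hat\eta_3=0$, $\hat\theta_3=\theta_3$, $q_3(t)=e^t\col(1,1)$, which is collision-free and diverges from $q_3^*=0$.

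\section{Conclusion}

We have reproved the tracking theorem of \citet{CGWC} from one inequality for the observer, one for the adaptive law, and the square of the position error equation. For the model \eqref{eq:EL} on a fixed undirected graph, localizability, detectability and the original gain condition suffice for global existence and position tracking. The argument uses the symmetry of the two Laplacians, and directed graphs are not treated here.

\begin{thebibliography}{99}

\bibitem[Cheng et~al.(2025)]{CGWC}
Cheng, H., Guay, M., Wang, S., and Che, Y. (2025). Collision-free bearing-driven formation tracking for Euler--Lagrange systems. arXiv:2508.09908.

\bibitem[Desoer and Vidyasagar(1975)]{DV}
Desoer, C.A. and Vidyasagar, M. (1975). \emph{Feedback Systems: Input--Output Properties}. Academic Press.

\bibitem[Farkas and Wegner(2016)]{FW}
Farkas, B. and Wegner, S.-A. (2016). Variations on Barb\u{a}lat's lemma. \emph{American Mathematical Monthly}, 123(8), 825--830. arXiv:1411.1611.

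\bibitem[Hartman(2002)]{Hartman}
Hartman, P. (2002). \emph{Ordinary Differential Equations}, 2nd edition. SIAM.

\bibitem[Ku\v{c}era(1972)]{Kucera}
Ku\v{c}era, V. (1972). A contribution to matrix quadratic equations. \emph{IEEE Transactions on Automatic Control}, 17(3), 344--347.

\bibitem[Ortega and Spong(1989)]{OS}
Ortega, R. and Spong, M.W. (1989). Adaptive motion control of rigid robots: A tutorial. \emph{Automatica}, 25(6), 877--888.

\bibitem[Robbins and Siegmund(1971)]{RS}
Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

\bibitem[Slotine and Li(1987)]{SL}
Slotine, J.-J.E. and Li, W. (1987). On the adaptive control of robot manipulators. \emph{International Journal of Robotics Research}, 6(3), 49--59.

\bibitem[Song et~al.(2026)]{SLF}
Song, Z., Liu, L., and Feng, G. (2026). Bearing-only formation tracking control for Euler--Lagrange multi-agent systems without inter-agent communication. arXiv:2609.29049.

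\bibitem[Tuna(2008)]{Tuna}
Tuna, S.E. (2008). LQR-based coupling gain for synchronization of linear systems. arXiv:0801.3390.

\bibitem[Wang(2018)]{Wang}
Wang, H. (2018). Towards manipulability of interactive Lagrangian systems. arXiv:1806.06723.

\bibitem[Zhang et~al.(2011)]{ZLD}
Zhang, H., Lewis, F.L., and Das, A. (2011). Optimal design for synchronization of cooperative systems: State feedback, observer and output feedback. \emph{IEEE Transactions on Automatic Control}, 56(8), 1948--1952.

\bibitem[Zhao and Zelazo(2016a)]{ZZa}
Zhao, S. and Zelazo, D. (2016a). Bearing rigidity and almost global bearing-only formation stabilization. \emph{IEEE Transactions on Automatic Control}, 61(5), 1255--1268.

\bibitem[Zhao and Zelazo(2016b)]{ZZb}
Zhao, S. and Zelazo, D. (2016b). Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions. \emph{Automatica}, 69, 334--341.

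\end{thebibliography}
\end{document}
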